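# A short proof of the accuracy bound for integrated rotated Gaussian approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated rotated Gaussian approximation removes a high-dimensional nuisance parameter from a regression by treating one of its low-dimensional projections as Gaussian. The main guarantee of van den Boom, Reeves and Dunson bounds the resulting Kullback–Leibler error, and its proof invokes a conditional central limit theorem of Reeves. We give a short, self-contained proof. An elementary inequality for the square root of a bivariate normal density, followed by Minkowski's inequality, replaces the moment analysis behind the limit theorem. Under the same assumptions, the argument removes one of the three terms that measure non-Gaussianity and reduces the other two.

## 1. Introduction

Let an $n$-dimensional response follow the model

$$
y\sim N(X\beta+\eta,\ \sigma^2I_n), \tag{1}
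$$

with a known $n\times p$ design $X$, a parameter of interest $\beta$ and a nuisance vector $\eta$. Van den Boom et al. (2021) approximate the posterior of $\beta$ by rotating the data so that only a $p$-dimensional projection of $\eta$ has to be integrated out. They then replace the conditional distribution of that projection by a Gaussian.

Their accuracy analysis has two parts. Their Theorem 1, a consequence of the chain rule, bounds the posterior error by the error of the Gaussian replacement. Their Theorem 2, the main result, bounds the latter error when $\eta=Z\alpha$ for a Gaussian feature matrix $Z$ and an arbitrary prior on $\alpha$. Its proof is a reduction to Theorem 2 of Reeves (2017), which contains most of the work.

This article proves the main result directly. The proof consists of one pointwise inequality, one entropy estimate and a truncation. It also proves the theorem of Reeves (2017), and it sharpens both results. Section 2 gives the setting and the comparison with earlier work, and §3 states the results. Complete proofs are in the Supplementary Material that follows the references. The variable selection consistency result of van den Boom et al. (2021) is logically separate and is not considered here.

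## 2. Integrated rotated Gaussian approximation

### 2.1. Notation and assumptions

We write $\Pi(\cdot\mid\cdot)$ for conditional distributions, $*$ for convolution and $\phi_v$ for the density of $N(0,vI_p)$. The entropy of a density is $h(f)=-\int f\log f$, so that $h(\phi_v)=(p/2)\log(2\pi ev)$. The Kullback–Leibler divergence is $D(f\,\|\,g)=\int f\log(f/g)$.

Only textbook properties of these quantities are used (Cover & Thomas, 2006). Entropy is concave. The divergence is non-negative, jointly convex and invariant under bijections, and it obeys the chain rule.

In (1), $X$ is fixed with rank $p\le n$, the variance $\sigma^2>0$ is known, and $\beta$ and $\eta$ have independent priors.

### 2.2. Description of the approximation

Choose an orthogonal matrix $(M,S)$ whose first $p$ columns, $M$, span the column space of $X$. Then $S^{\mathrm T}y$ does not involve $\beta$. Given $S^{\mathrm T}y$, the residual $M^{\mathrm T}y-M^{\mathrm T}X\beta$ is independent of $\beta$ and has distribution

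$$
P=\Pi(M^{\mathrm T}\eta\mid S^{\mathrm T}y)*N(0,\sigma^2I_p).
$$

Approximating the first factor gives a distribution $\hat P$. The approximate posterior $\hat\Pi(\beta\mid y)$ results from Bayes' rule with $\hat P$ in place of $P$.

For the main result, let $\eta=Z\alpha$ with $\alpha\in\mathbb R^q$. The rows of $Z$ are independent $N(0,\Lambda)$ vectors with $\Lambda$ positive definite, and $Z$ is independent of the parameters and the errors. Since $Z$ is observed, $P$ and the posteriors are conditional on it. By rotation invariance,

$$
G=M^{\mathrm T}Z\Lambda^{-1/2} \tag{2}
$$

has independent $N(0,1)$ entries and is independent of $(\alpha,S^{\mathrm T}y,S^{\mathrm T}Z)$.

Let $\Pi(\alpha\mid S^{\mathrm T}y,S^{\mathrm T}Z)$ have mean $\xi$ and covariance $\Psi$. Let $\hat\xi$ and a positive semidefinite $\hat\Psi$ be any estimates of them computed from $(S^{\mathrm T}y,S^{\mathrm T}Z)$. The Gaussian approximation under study is

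$$
\hat P=N\{M^{\mathrm T}Z\hat\xi,\ \operatorname{tr}(\Lambda\hat\Psi)I_p\}*N(0,\sigma^2I_p). \tag{3}
$$

### 2.3. Relation to other proofs

The approximate normality of typical projections goes back to Sudakov (1978) and Diaconis & Freedman (1984). Meckes (2012) gives multivariate bounds in the bounded-Lipschitz metric. Klartag (2026) gives a short proof of the optimal Kolmogorov rate for one-dimensional marginals of isotropic log-concave distributions. These results do not supply the divergence bound for general distributions that is needed here.

The closest work, and the only earlier proof of such a bound known to us, is Reeves (2017). Let $f_G$ be the density of the noisy projection given the matrix $G$, and put $\bar f=E_G(f_G)$ and $g=\{E_G(f_G^2)\}^{1/2}$. Reeves bounds the mutual information between the projection and $G$ by a multiple of

$$
\int (g^2-\bar f^{\,2})^{1/2}.
$$

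His Lemmas 5 and 6 reduce this integral to two radial moments of $g^2-\bar f^{\,2}$, using polar coordinates and gamma function estimates. His Lemma 7 evaluates the moments, and his Lemma 9, proved in an appendix, bounds them. His Lemmas 12 and 19 handle the fluctuations of the norm.

We instead bound the mutual information by

$$
2\int (g-\bar f).
$$

At each point, $g$ and $\bar f$ are $L^2$ norms on the same probability space, that of two independent copies of the vector being projected. Minkowski's inequality therefore reduces their difference to a comparison of two explicit normal densities, and no radial moments arise. This comparison, Lemma 1, and its use through Minkowski's inequality are the new steps.

Several ingredients are retained from Reeves (2017): writing the divergence as an entropy gap, Jensen's inequality at a fixed observation, the Gaussian two-copy formula for $g^2$, a weighted Cauchy–Schwarz inequality, and truncation of the norm. The convexity argument for the estimated moments follows van den Boom et al. (2021). The quantity $2\log\int g$ is the order-two information radius of Sibson (1969). The exponent $\theta$ in the proof of Lemma 1 is the one suggested by Gaussian hypercontractivity (Nelson, 1973) and Hölder's inequality, but hypercontractivity is not used.

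## 3. Analysis of the approximation

### 3.1. Accuracy of the posterior

The first result is Theorem 1 of van den Boom et al. (2021), and holds for any prior on $\eta$ and any approximation $\hat P$. We recall its short proof in §S1 so that the posterior guarantee is self-contained.

**Theorem 1.** *If $\beta$ and $\eta$ are drawn from their priors and $y$ from (1), then*

$$
E\big[D\{\Pi(\beta\mid y)\,\|\,\hat\Pi(\beta\mid y)\}\ \big|\ S^{\mathrm T}y\big]\le D(P\,\|\,\hat P).
$$

### 3.2. Accuracy of the Gaussian replacement

Put $s=\operatorname{tr}(\Lambda\Psi)/\sigma^2$ and $\hat s=\operatorname{tr}(\Lambda\hat\Psi)/\sigma^2$. The bound involves the quantities

$$
m_1=E\left\{\left|\frac{\|\Lambda^{1/2}(\alpha-\xi)\|^2}{\operatorname{tr}(\Lambda\Psi)}-1\right|\ \middle|\ S^{\mathrm T}y,\,S^{\mathrm T}Z\right\},
\qquad
m_2=\frac{\operatorname{tr}\{(\Lambda\Psi)^2\}}{\operatorname{tr}(\Lambda\Psi)^2},
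$$

whose definitions presuppose $0<s<\infty$. Theorem 2 of van den Boom et al. (2021) bounds the expectation of $D(P\,\|\,\hat P)$ over $M^{\mathrm T}Z$ by $\delta_1+\delta_2$, where

$$
\begin{aligned}
\delta_1&=3p\big\{m_1\log(1+s)+m_2^{1/4}+m_2^{1/2}(1+3s)^{p/4}\big\},\\
\delta_2&=\frac{p\,\|\Lambda^{1/2}(\xi-\hat\xi)\|^2}{2\sigma^2}+\frac p2\big(s^{1/2}-\hat s^{1/2}\big)^2 .
\end{aligned}
$$

We prove it in the following stronger form.

**Theorem 2.** *Let $\hat P$ be as in (3). Given $S^{\mathrm T}y$ and $S^{\mathrm T}Z$,*

$$
E_{M^{\mathrm T}Z}\{D(P\,\|\,\hat P)\}\le\delta_0+\delta_2\le\delta_1+\delta_2,
$$

*where*

$$
\delta_0=\tfrac32\,p\,m_1\log(1+s)+3\,m_2^{1/2}\big(1+\tfrac83s\big)^{p/4}.
$$

The second inequality holds term by term. Applying Theorem 1 given $Z$ and averaging over $M^{\mathrm T}Z$ shows that $\delta_0+\delta_2$ also bounds the expected divergence between the exact and approximate posteriors of $\beta$, given $S^{\mathrm T}y$ and $S^{\mathrm T}Z$.

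Removing the term $m_2^{1/4}$ changes the rate. Suppose that $p$ and $s$ are bounded, $m_1=O(q^{-1/2})$ and $m_2=O(q^{-1})$. Then $\delta_0=O(q^{-1/2})$, whereas $\delta_1$ has order $q^{-1/4}$. Reeves (2017, Theorem 11) had removed this term for centred vectors of exactly constant norm.

## 4. Discussion

The power $p/4$ cannot be lowered in a bound of this form. Following Example 1 of Reeves (2017), let $\Lambda^{1/2}(\alpha-\xi)/\sigma$ be uniform on the $2q$ signed coordinate vectors of length $s^{1/2}$, and let the moment estimates be exact. Then $m_1=\delta_2=0$ and $m_2=1/q$. A mixture of $2q$ translates of $\phi_1$ has entropy at most $h(\phi_1)+\log(2q)$. By (S4) below, the expected divergence is therefore at least $(p/2)\log(1+s)-\log(2q)$. This equals $\log2$ when $(1+s)^{p/2}=4q$. With any smaller power, the bound would tend to zero along this sequence as $q\to\infty$. We do not claim that the numerical constants in $\delta_0$ are optimal.

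## References

Cover, T. M. & Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Hoboken: Wiley.

Diaconis, P. & Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793–815.

Klartag, B. (2026). Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals. arXiv:2610.16740.

Meckes, E. (2012). Projections of probability distributions: a measure-theoretic Dvoretzky theorem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2050. Springer. arXiv:1102.3438.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211–227.

Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. In *Proc. IEEE Int. Symp. Information Theory*. Numbering refers to the full version, arXiv:1612.09252.

Sibson, R. (1969). Information radius. *Z. Wahrscheinlichkeitstheorie verw. Geb.* **14**, 149–160.

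Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of higher dimension. *Dokl. Akad. Nauk SSSR* **243**, 1402–1405.

van den Boom, W., Reeves, G. & Dunson, D. B. (2021). Approximating posteriors with high-dimensional nuisance parameters via integrated rotated Gaussian approximation. *Biometrika* **108**, 269–282. arXiv:1909.06753.

---

# Supplementary material

## S1. Proof of Theorem 1

Given $S^{\mathrm T}y$, the pair $(\beta,\ M^{\mathrm T}y-M^{\mathrm T}X\beta)$ has distribution $\Pi(\beta)\otimes P$ in the exact model and $\Pi(\beta)\otimes\hat P$ in the approximate model. The divergence between the two joint distributions of $(\beta,M^{\mathrm T}y)$ is thus $D(P\,\|\,\hat P)$. By the chain rule, it also equals the expected divergence between the two posteriors plus the divergence between the two marginals of $M^{\mathrm T}y$. The last term is non-negative. ∎

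## S2. Proof of Theorem 2

Throughout, $G$ is a $p\times q$ matrix with independent $N(0,1)$ entries, and $\zeta,\zeta'$ are $N(0,I_p)$ vectors independent of each other and of everything else. For non-zero $a,a'\in\mathbb R^q$, write

$$
v=1+\|a\|^2,\qquad v'=1+\|a'\|^2,\qquad c=\frac{|a^{\mathrm T}a'|}{\|a\|\,\|a'\|}.
$$

The joint density of $(Ga+\zeta,\ Ga'+\zeta')$ at $(x,x)$ and the product of its marginals there are, respectively,

$$
k(x)=E_G\{\phi_1(x-Ga)\,\phi_1(x-Ga')\},\qquad k_0(x)=\phi_v(x)\,\phi_{v'}(x).
$$

**Lemma 1.** *Let $2w=(vv')^{1/2}+\|a\|\,\|a'\|$. Then, pointwise on $\mathbb R^p$,*

$$
k^{1/2}\le k_0^{1/2}+c\,\{(4\pi)^{-p/2}\phi_w\}^{1/2}.
$$

*Proof.* Put

$$
u=(vv')^{1/2},\qquad \rho=\frac{a^{\mathrm T}a'}{u},\qquad t=\frac{\|a\|\,\|a'\|}{u},\qquad \kappa=\frac{v+v'}{2u},\qquad z=\frac{\|x\|^2}{u}.
$$

Then $|\rho|=ct$, $t<1$ and $\kappa\ge1$. The $p$ coordinate pairs of $(Ga+\zeta,\ Ga'+\zeta')$ are independent and bivariate normal, with variances $v,v'$ and correlation $\rho$. Hence $k_0=(2\pi u)^{-p}e^{-\kappa z}$ and

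$$
\frac{k}{k_0}=(1-\rho^2)^{-p/2}\exp\left(z\,\frac{\rho-\kappa\rho^2}{1-\rho^2}\right)\le L(ct),
\qquad L(r)=(1-r^2)^{-p/2}\exp\left(\frac{zr}{1+r}\right),
$$

because $\rho-\kappa\rho^2\le|\rho|-\rho^2$.

Let $\theta=2c/(1+c)$, so that $c^2\le\theta\le1$. Bernoulli's inequality and $(1-c)(1-t)\ge0$ give, respectively,

$$
1-c^2t^2\ge1-\theta t^2\ge(1-t^2)^\theta,\qquad \frac{ct}{1+ct}\le\frac{\theta t}{1+t}.
$$

Thus $L(ct)\le L(t)^\theta$. For any $B>0$, the weighted arithmetic–geometric mean inequality and $e^r\ge1+r$ give

$$
B^\theta\le(1-\theta)e^{\theta}+\theta e^{\theta-1}B\le1+\frac{\theta}{2-\theta}B=1+cB.
$$

Taking $B=L(t)^{1/2}$ yields $k^{1/2}\le k_0^{1/2}+c\{k_0L(t)\}^{1/2}$. Finally, since $\kappa\ge1$ and $2w=u(1+t)$,

$$
k_0L(t)\le(2\pi u)^{-p}(1-t^2)^{-p/2}e^{-z/(1+t)}=\{4\pi u(1-t)\}^{-p/2}\phi_w(x),
$$

and $u(1-t)=u-\|a\|\,\|a'\|\ge1$ by the Cauchy–Schwarz inequality. ∎

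Now let $\mu$ be a distribution on $\mathbb R^q$ with finite second moment, and let $a,a'\sim\mu$ be independent of each other and of $G$. Define

$$
f_G(x)=\int\phi_1(x-Ga)\,d\mu(a),\qquad J(\mu)=E_G\{h(f_G)\}-h(\phi_1).
$$

By concavity of entropy, $J$ is concave and non-negative. The densities below are bounded by one and have integrable second moments. Their entropies are therefore integrable, and the order of integration in them may be exchanged.

**Lemma 2.** *If $0<\|a\|^2\le R$ almost surely, then*

$$
J(\mu)\ge\frac p2E\{\log(1+\|a\|^2)\}-2\{E(c^2)\}^{1/2}(1+2R)^{p/4}.
$$

*Proof.* Let $\bar f=E_G(f_G)=E(\phi_v)$ and $g=\{E_G(f_G^2)\}^{1/2}$. Concavity of entropy gives

$$
h(\bar f)-h(\phi_1)\ge\frac p2E\{\log(1+\|a\|^2)\}. \tag{S1}
$$

At each $x$, apply Jensen's inequality with the weight $f_G(x)/\bar f(x)$, which has mean one over $G$. Together with $\log r\le r-1$, this gives

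$$
h(\bar f)-E_G\{h(f_G)\}=\int E_G\Big(f_G\log\frac{f_G}{\bar f}\Big)\le\int\bar f\log\frac{g^2}{\bar f^{\,2}}\le2\int(g-\bar f). \tag{S2}
$$

We have $g^2=E(k)$ and $\bar f^{\,2}=E(k_0)$, with expectations over $(a,a')$. By Lemma 1 and Minkowski's inequality in $L^2(\mu\otimes\mu)$,

$$
g-\bar f\le\{(4\pi)^{-p/2}E(c^2\phi_w)\}^{1/2}.
$$

Put $\tau=1+2R$. Since $w\le\tau/2$, a Gaussian integral gives

$$
\int\frac{\phi_w}{\phi_\tau}=\left(\frac{2\pi\tau}{1-w/\tau}\right)^{p/2}\le(4\pi\tau)^{p/2}.
$$

The Cauchy–Schwarz inequality and $\int\phi_\tau=1$ now yield

$$
\int(g-\bar f)\le\left\{(4\pi)^{-p/2}E\Big(c^2\int\frac{\phi_w}{\phi_\tau}\Big)\right\}^{1/2}\le\{E(c^2)\}^{1/2}\tau^{p/4}. \tag{S3}
$$

Combining (S1)–(S3) proves the lemma. ∎

*Proof of Theorem 2.* Condition on $S^{\mathrm T}y$ and $S^{\mathrm T}Z$. Take $G$ from (2), and set

$$
a=\Lambda^{1/2}(\alpha-\xi)/\sigma,\qquad b=\Lambda^{1/2}(\hat\xi-\xi)/\sigma,\qquad W=\|a\|^2/s.
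$$

Let $\mu$ be the distribution of $a$. Then

$$
E(a)=0,\qquad E(\|a\|^2)=s,\qquad E|W-1|=m_1,\qquad E\{(a^{\mathrm T}a')^2\}=\operatorname{tr}\{\operatorname{cov}(a)^2\}=s^2m_2.
$$

The map $x\mapsto(x-M^{\mathrm T}Z\xi)/\sigma$ sends $P$ and $\hat P$ to the densities $f_G$ and $\hat f_G=\phi_{1+\hat s}(\cdot-Gb)$.

We first separate the error of the moment estimates. The function $\log\hat f_G(x)$ is affine in $\|x-Gb\|^2$, with non-random coefficients. The mean of $\|x-Gb\|^2$ over $G$ and $x$ is $p(1+s+\|b\|^2)$, whether $x\sim f_G$ or $x\sim\phi_{1+s}$. Hence

$$
E_G\{D(P\,\|\,\hat P)\}=\frac p2\log(1+s)-J(\mu)+E_G\{D(\phi_{1+s}\,\|\,\hat f_G)\}. \tag{S4}
$$

The densities $\phi_{1+s}$ and $\hat f_G$ are the mixtures over $\zeta$ of $N(s^{1/2}\zeta,I_p)$ and $N(Gb+\hat s^{1/2}\zeta,I_p)$. By joint convexity, the last term of (S4) is at most

$$
\tfrac12E\big\{\|(s^{1/2}-\hat s^{1/2})\zeta-Gb\|^2\big\}=\delta_2.
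$$

It remains to bound $J(\mu)$ from below. Let $A=\{|W-1|\le1/3\}$, let $A'$ be the corresponding event for $a'$, and let $\mu_A$ be $\mu$ conditioned on $A$. Since $J$ is concave and non-negative, $J(\mu)\ge\mu(A)J(\mu_A)$. Lemma 2 for $\mu_A$, with $R=4s/3$, therefore gives

$$
J(\mu)\ge\frac p2E\{1_A\log(1+sW)\}-2\{E(1_A1_{A'}c^2)\}^{1/2}\big(1+\tfrac83s\big)^{p/4}. \tag{S5}
$$

If $\mu(A)=0$, then (S5) reads $J(\mu)\ge0$ and still holds.

For the first term of (S5), concavity of the logarithm and the definition of $A$ give

$$
1_A\log(1+sW)\ge1_A\min(W,1)\log(1+s)\ge(1-3|W-1|)\log(1+s).
$$

For the second, $c\le3|a^{\mathrm T}a'|/(2s)$ on $A\cap A'$, so that $E(1_A1_{A'}c^2)\le9m_2/4$. Thus $J(\mu)\ge(p/2)\log(1+s)-\delta_0$, and (S4) completes the proof. ∎

## S3. Corollary to the proof of Theorem 2

**Corollary 1.** *Let $a$ be any random vector, not necessarily centred, with $0<s=E(\|a\|^2)<\infty$. Put $m_1=E\big|\|a\|^2/s-1\big|$ and $m_2=E\{(a^{\mathrm T}a')^2\}/s^2$. For $0<\epsilon\le1$,*

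$$
E_G\{D(f_G\,\|\,\phi_{1+s})\}\le\frac{3p}{2\epsilon}\,m_1\log(1+s)+3m_2^{1/2}\big\{1+\big(2+\tfrac23\epsilon\big)s\big\}^{p/4}.
$$

*Proof.* Since $E(\|Ga+\zeta\|^2)=p(1+s)$, the left-hand side equals $(p/2)\log(1+s)-J(\mu)$. The lower bound on $J(\mu)$ in §S2 did not use $E(a)=0$. Repeat it with $A=\{|W-1|\le\epsilon/3\}$ and $R=(1+\epsilon/3)s$. Then $1_A\min(W,1)\ge1-3|W-1|/\epsilon$, and the bound on $c$ remains valid. ∎

In this notation, Theorem 2 of Reeves (2017) bounds the same divergence by

$$
\frac{3p}{\epsilon}\,m_1\log(1+s)+3p^{3/4}\left(\frac{E|a^{\mathrm T}a'|}{s}\right)^{1/2}+3p^{1/4}m_2^{1/2}\{1+(2+\epsilon)s\}^{p/4}.
$$

Corollary 1 implies that bound for every $\epsilon\in(0,1]$, and shows that its middle term and the factor $p^{1/4}$ can be omitted.
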